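# A Descent Method for Weakly Nondominated Solutions of K-Convex Problems with a Consistent Variable Order

Claude

*Autonomous unpublished manuscript*

**Abstract** A variable order leads to two notions of solution: minimal points, and nondominated points in the sense of Yu. The known steepest descent-like methods look for minimal points and assume that one pointed cone contains all the ordering cones. We replace this assumption by *consistency*, which means that domination implies preference. Consistent orders may have cycles. For K-convex problems on a compact convex set, with Lipschitz Jacobian and Lipschitz ordering cones, we give a method in which every direction solves a convex auxiliary problem and every iterate dominates the previous one. For a consistent order on the image space, it reaches an $\varepsilon$-nondominated point in $O(\varepsilon^{-2})$ iterations, and all its accumulation points are weakly nondominated. Consistency is also necessary for descent steps to reach $\varepsilon$-nondominated points in every such problem. For consistent problems whose cones depend on the decision variable, an $\varepsilon$-minimal point is reached in $O(\varepsilon^{-4})$ iterations. Neither bound depends on the number of variables or objectives.

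**Keywords** descent method · K-convexity · variable order · nondominated points · iteration complexity

**Mathematics Subject Classification (2020)** 90C29 · 90C30 · 90C60

## 1 Introduction

In vector optimization with a variable order, each point $x$ carries its own cone $K(x)$. Two points can then be compared by means of either cone. We say that $x'$ is *preferred* to $x$ if $F(x')-F(x)\in-\operatorname{int}K(x)$, and that $x'$ *dominates* $x$ if $F(x')-F(x)\in-\operatorname{int}K(x')$. The first relation defines the weakly minimal points. The second defines the weakly nondominated points, which go back to Yu [2]. For the theory, and for applications to preference modelling and image registration, see [3–5].

Bello Cruz and Bouza Allende [1] introduced K-convexity and extended the steepest descent method of [6, 7] to this setting. Projected and Newton-like versions followed in [8, 9]. These methods look for minimal points. Procedures for nondominated points, based on comparisons within a discrete approximation, are given in [10].

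The convergence theorems of [1, 8] assume that a single closed, convex and pointed cone contains every $K(x)$. In that case a fixed weighted sum of the objectives decreases along every improvement, and its minimizers are already solutions in both senses. So the orders for which no fixed weighting is adequate are left out. For these orders improvements can form cycles, and it is not clear what a descent method should decrease.

In this work, we determine the Lipschitz orders on the image space for which descent leads to nondominated points of smooth K-convex problems on compact convex sets. They are exactly the orders in which domination implies preference, and we call them *consistent* (Corollary 5.1). For all of them, one method reaches an $\varepsilon$-nondominated point in $O(\varepsilon^{-2})$ iterations (Theorem 5.2). When the cones depend on $x$, as in [1], and the problem is consistent, it reaches an $\varepsilon$-minimal point in $O(\varepsilon^{-4})$ iterations (Theorem 5.1). The bounds involve only Lipschitz constants and the diameter of the feasible set. We also prove that the weakly nondominated set of such a consistent problem is connected, a property that is classical for a fixed cone; see [11].

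The closest algorithmic results concern variational inequalities. If the cones are half-spaces, consistency is pseudomonotonicity of the normal field, and the methods of [12, 13] apply because there is a Minty solution. For pointed cones, the corresponding property is the weak pseudomonotonicity of set-valued maps used in existence theory [14]. A Minty solution is then unavailable: even for the Pareto cone, it would minimize all the objectives at once. The iterations in [15, 16] treat relaxed one-sided Lipschitz maps, but need a strong quantitative form of monotonicity. We show that a consistent order need not admit any pseudomonotone field of weights (Proposition 3.2).

Our method decreases a gap function, an idea that comes from monotone variational inequalities and equilibrium problems [17, 18]. Two observations make it work here. First, consistency bounds the *relative* growth of the descent rate along a line. Second, a Gaussian factor in the gap function absorbs this growth, while another one, centered at the starting point, keeps the auxiliary problem convex.

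Section 2 fixes the notation and the hypotheses. Consistent orders are studied in Section 3. The algorithm is presented in Section 4, and its convergence and complexity are established in Section 5.

## 2 Preliminaries

All norms are Euclidean, $B(x,r)$ is the closed ball, and $\operatorname{dist}$ is the Hausdorff distance. Given $F:\mathbb R^n\to\mathbb R^m$ and $K:\mathbb R^n\rightrightarrows\mathbb R^m$, we consider

$$K-\min F(x),\qquad x\in X. \tag{1}$$

The following hypotheses are in force throughout.

- **(H1)** $X$ is nonempty, compact and convex, with diameter at most $R>0$.
- **(H2)** Each $K(x)$ is a closed, convex and pointed cone with nonempty interior. Its dual cone $K^*(x)$ is generated by a compact set $G(x)$ of unit vectors, and $G$ is locally Lipschitz.
- **(H3)** The Jacobian $\nabla F$ is locally Lipschitz and $F$ is K-convex. That is, $\lambda F(x)+(1-\lambda)F(x')-F(z)\in K(z)$ whenever $z=\lambda x+(1-\lambda)x'$ and $\lambda\in[0,1]$.

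An *order on the image space* is a map $D:\mathbb R^m\rightrightarrows\mathbb R^m$ with cones as in (H2), whose dual generators $G_D$ are Lipschitz with a constant $L_D$. It defines $K=D\circ F$ and $G=G_D\circ F$.

Following [1], put

$$\rho(x,h):=\max_{\omega\in G(x)}\langle\omega,h\rangle,\qquad \phi(x,d):=\rho(x,\nabla F(x)d).$$

Then $\rho(x,h)<0$ iff $h\in-\operatorname{int}K(x)$. Moreover, $\phi(x,\cdot)$ is the support function of

$$W(x):=\nabla F(x)^T\operatorname{conv}G(x).$$

By (H2) and (H3), we can fix $M>0$ and $L\ge M/R$ such that

$$\|\nabla F(x)\|\le M,\qquad \operatorname{dist}(W(x),W(x'))\le L\|x-x'\|\qquad\text{for }x,x'\in X_R:=X+B(0,R). \tag{2}$$

**Definition 2.1** *Let $\varepsilon\ge0$. A point $x\in X$ is $\varepsilon$-minimal iff $\rho(x,F(x')-F(x))\ge-\varepsilon$ for all $x'\in X$. It is $\varepsilon$-nondominated iff $\rho(x',F(x')-F(x))\ge-\varepsilon$ for all $x'\in X$. For $\varepsilon=0$ we say weakly minimal and weakly nondominated.*

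Thus $x$ is $\varepsilon$-nondominated iff no set $F(x')+K(x')$ with $x'\in X$ contains a ball centered at $F(x)$ of radius larger than $\varepsilon$. Stationarity is measured by the continuous function

$$g(x):=\max_{p\in X}\,\{-\phi(x,p-x)\}\in[0,MR],$$

and $x\in X$ is *stationary* iff $g(x)=0$.

**Proposition 2.1** *For all $x,x'\in\mathbb R^n$,*

$$\phi(x,x'-x)\le\rho(x,F(x')-F(x)),\qquad \rho(x',F(x')-F(x))\le\phi(x',x'-x). \tag{3}$$

*In particular, every $x\in X$ is $g(x)$-minimal.*

*Proof* The graph of $K$ is closed, because $G$ is continuous. Hence [1, Proposition 3.4] gives $F(x')-F(x)-\nabla F(x)(x'-x)\in K(x)$. Multiplying by the elements of $G(x)$ yields the first inequality. The second follows from the same inclusion with $x$ and $x'$ exchanged. □

We will also use a parametric form of Brouwer's theorem.

**Theorem 2.1** (Browder [19]) *If $T:[0,1]\times X\to X$ is continuous, then $\{(t,x):T(t,x)=x\}$ contains a connected set which meets both $\{0\}\times X$ and $\{1\}\times X$.*

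## 3 Consistent Orders

**Definition 3.1** *Problem (1) is consistent iff, for all $x,x'\in\mathbb R^n$, the point $x'$ is preferred to $x$ whenever it dominates $x$. An order $D$ on the image space is consistent iff, for all $y,h\in\mathbb R^m$,*

$$h\in-\operatorname{int}D(y+h)\ \Longrightarrow\ h\in-\operatorname{int}D(y).$$

If $D$ is consistent, so is every problem with $K=D\circ F$. By (3), a consistent problem satisfies

$$\phi(x+h,h)<0\ \Longrightarrow\ \phi(x,h)<0. \tag{4}$$

**Example 3.1** An order $D$ is consistent in each of the following cases.

(a) *Transitive preferences:* $D(y-h)\subset D(y)$ for all $y$ and all $h\in D(y)$; see [3]. Indeed, let $h\in-\operatorname{int}D(y+h)$, and let $s_0$ be the least $s\in[0,1]$ with $D(y+h)\subset D(y+sh)$. If $s_0>0$, continuity gives $h\in-D(y+sh)$ for $s$ slightly below $s_0$. Then $D(y+s_0h)\subset D(y+sh)$, a contradiction. So $s_0=0$.

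(b) *Dual cones generated by pseudomonotone fields* $\omega_1,\dots,\omega_r$. Recall that $\omega$ is pseudomonotone iff $\langle\omega(y),h\rangle\ge0$ implies $\langle\omega(y+h),h\rangle\ge0$.

(c) *Bishop–Phelps cones* $D(y)=\{h:\sigma(y)\|h\|\le\langle\ell(y),h\rangle\}$, where $0<\sigma(y)<\|\ell(y)\|$ and

$$\langle\ell(y+h)-\ell(y),h\rangle\ge|\sigma(y+h)-\sigma(y)|\,\|h\|.$$

On the positive orthant, this holds for $\ell(y)=y$ and $\sigma(y)=\alpha\min_iy_i$ with $0<\alpha<1$. These are ideal-symmetric cones of the type used in [5]; see Remark 5.2 for orders defined on a subset.

**Example 3.2** Let $J$ be the rotation of $\mathbb R^2$ by a right angle. Take $F(x)=(x,0)$ and

$$D(x,s)=\{(d,r)\in\mathbb R^2\times\mathbb R: r+\langle Jx,d\rangle\ge\|d\|\}.$$

This order is consistent, since $\langle J(x+d),d\rangle=\langle Jx,d\rangle$. If $\|x\|>\sqrt2$, then $-Jx$ dominates $x$, so domination has cycles of length four.

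On $X=B(0,2)$, the stationary points form the unit disc. Let $G(x)$ consist of all unit vectors of $K^*(x)$. By symmetry, the exact steepest descent step of [1, 8] is either orthogonal to $x$ or ends on the boundary of $X$. The Armijo rule accepts the full step, because $F$ is linear. So $\|x^k\|$ never decreases, and that method fails whenever $\|x^0\|>1$.

We now describe the solution set.

**Theorem 3.1** *Suppose that Problem (1) is consistent. Then:*

*(i) The stationary, the weakly minimal and the weakly nondominated points form the same compact set $S$.*

*(ii) For each $p\in X$ there exists $x\in S$ with $F(p)\in F(x)+K(x)$. In particular, $S\neq\emptyset$.*

*(iii) $S$ is connected.*

*Proof* (i) Stationary points are weakly minimal by Proposition 2.1, and weakly minimal points are weakly nondominated by consistency. If $x$ is not stationary, take $d\in X-x$ with $\phi(x,d)<0$. For small $t>0$ we have $\phi(x+td,td)<0$, and then $x+td$ dominates $x$ by (3). Compactness follows from the continuity of $g$.

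(ii) Let $v(x)$ minimize $\phi(x,v)+\|v\|^2/2$ over $X-x$. The map $v$ is continuous, vanishes exactly on $S$, and satisfies $\phi(x,v(x))\le-\|v(x)\|^2/2$. Define

$$T_p(t,x):=(1-t)p+t(x+v(x))\in X.$$

A fixed point of $T_p(t,\cdot)$ satisfies $(1-t)(x-p)=tv(x)$. So, for $t<1$, either $x=p$ or $\phi(x,x-p)<0$. In the second case, $x$ dominates $p$ by (3).

Take fixed points $x_j$ for a sequence $t_j\uparrow1$. Then $v(x_j)\to0$ and $\rho(x_j,F(x_j)-F(p))\le0$. Any accumulation point of $\{x_j\}$ has the required property.

(iii) If $p\in S$, no feasible point dominates $p$. Hence all fixed points of $T_p(t,\cdot)$, $t\in[0,1]$, belong to $S$. Given $p,p'\in S$, follow $T_p$ from $t=0$ to $t=1$, and then $T_{p'}$ from $t=1$ to $t=0$. Applied to this homotopy, Theorem 2.1 gives a connected set whose projection lies in $S$ and contains $p$ and $p'$. □

Consistency is only a condition on signs. The next lemma turns it into an estimate.

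**Lemma 3.1** *Let $Z(y)$ be nonempty compact sets of unit vectors, and put $r(y,h):=\max_{\omega\in Z(y)}\langle\omega,h\rangle$. Fix $y,h$ with $r(y+h,h)<0$. Assume that, for all $h'\in B(h,\|h\|)$,*

$$\operatorname{dist}(Z(y+h'),Z(y+h))\le\lambda\|h'-h\|,\qquad r(y+h',h')<0\Rightarrow r(y,h')<0.$$

*Then $-r(y+h,h)\le(1+\lambda\|h\|)\,(-r(y,h))$.*

*Proof* Let $\delta:=-r(y,h)\in(0,\|h\|]$. Choose $\omega\in Z(y)$ with $\langle\omega,h\rangle=-\delta$, and set $h':=h+\delta\omega$. Then $r(y,h')\ge\langle\omega,h'\rangle=0$. Therefore

$$0\le r(y+h',h')\le r(y+h',h)+\delta\le r(y+h,h)+\lambda\delta\|h\|+\delta.\qquad\square$$

**Proposition 3.1** *Let $K=D\circ F$ with $D$ consistent. If $x,x'\in X_R$ and $x'$ dominates $x$, then*

$$-\phi(x',x'-x)\le-\rho(x',F(x')-F(x))\le(1+L_DM\|x'-x\|)\,(-\phi(x,x'-x)). \tag{5}$$

*Proof* Apply Lemma 3.1 with $Z=G_D$, $y=F(x)$ and $h=F(x')-F(x)$. Then use (3) and $\|h\|\le M\|x'-x\|$. □

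One could try to choose a weight in each dual cone and solve a pseudomonotone variational inequality. We close the section by showing that this is not always possible. The construction is modelled on the logarithmic map of Kalton and Peck [20], and a related selection question is raised in [16, Section 6]. The result is not used in the convergence analysis.

**Proposition 3.2** *For some $m$, there is a consistent order $D$ on $\mathbb R^m$ such that no map $\omega$ with $\omega(y)\in D^*(y)\setminus\{0\}$ for all $y$ is pseudomonotone.*

*Proof* Let $N=250000$, so that $\ln(2N/3)>12$. Write $x\in\mathbb R^{2N}$ in blocks $x_1,\dots,x_N\in\mathbb R^2$. For linearly independent $x,d$, let $A(x,d)$ be the area of their parallelogram, and let $a,b$ be an orthonormal basis of their span. Put

$$H(x,d):=6A(x,d)+\sum_{j=1}^N\det(x_j,d_j)\ln p_j,\qquad p_j:=\frac1N+\|a_j\|^2+\|b_j\|^2.$$

Set $H(x,d):=0$ for dependent vectors. Then $H$ is a positively homogeneous function of $x\wedge d$, and $|H(x,d)|\le C\|x\|\|d\|$ for some $C$.

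*Step 1: $H(x,\cdot)$ is convex.* We may take $\|x\|=1$ and restrict $H(x,\cdot)$ to $x^\perp$, where it is smooth away from the origin. Let $x,d,e$ be orthonormal, and let $f(\theta):=H(x,d\cos\theta+e\sin\theta)$. By homogeneity, the Hessian at $d$ annihilates $d$, and its value in the direction $e$ is $f''(0)+f(0)$.

Regard $p_j$ and the determinants $\Delta_j$ as functions of $\theta$. Since $\Delta_j''=-\Delta_j$,

$$f''+f=6+\sum_j\left(\frac{2\Delta_j'p_j'}{p_j}+\frac{\Delta_jp_j''}{p_j}-\frac{\Delta_j(p_j')^2}{p_j^2}\right).$$

At $\theta=0$ we have

$$|\Delta_j|\le\|x_j\|\|d_j\|\le \frac{p_j}2,\quad |\Delta_j'|\le\|x_j\|\|e_j\|,\quad |p_j'|\le2\|d_j\|\|e_j\|,\quad |p_j''|\le2\|d_j\|^2+2\|e_j\|^2.$$

So the $j$-th summand has modulus at most $5\|e_j\|^2+\|d_j\|^2$, and $f''(0)+f(0)\ge0$.

*Step 2: the order.* Let $V(x)$ be the compact convex set with support function $H(x,\cdot)$. Since $H(x,d)=H(-d,x)$ is also sublinear in $x$, the map $V$ is Lipschitz. On $\mathbb R^{2N+1}$, define

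$$D(x,s):=\{(d,r):r\ge H(x,-d)+\|d\|\}.$$

These cones are pointed and have nonempty interior. Their duals are generated by $(V(x)+B(0,1))\times\{1\}$, and the normalized generators are Lipschitz. The order is consistent because $H(x+d,d)=H(x,d)$.

*Step 3: a pseudomonotone weight gives a linear selection of $V$.* Suppose that $\omega$ exists, and scale it so that $\omega(x,s)=(w(x,s),1)$. Fix $x,x'$, and consider the bounded functions $\alpha(s):=\langle w(x,s),x'-x\rangle$ and $\beta(s):=\langle w(x',s),x'-x\rangle$. Then

$$s'-s+\alpha(s)\ge0\ \Longrightarrow\ s'-s+\beta(s')\ge0.$$

Counting the pairs $(s,s')\in\{1,\dots,T\}^2$ that satisfy each inequality, we get

$$\sum_{s=1}^T(T-s+\alpha(s))\le\sum_{s'=1}^T(s'+\beta(s'))+O(1).$$

Thus the mean of $\alpha$ exceeds the mean of $\beta$ by at most $1+O(1/T)$.

By Tychonoff's theorem, the maps $T^{-1}\sum_{s=1}^Tw(\cdot,s)$ have a pointwise cluster point $\bar w$. It satisfies $\bar w(x)\in V(x)+B(0,1)$ and $\langle\bar w(x')-\bar w(x),x'-x\rangle\ge-1$. A pointwise cluster point of $\bar w(T\,\cdot)/T$, as $T\to\infty$, is therefore a monotone selection of $V$. Since $V(-x)=-V(x)$, its odd part $U$ is also a monotone selection.

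From $H(x,\pm x)=0$ we obtain $\langle U(x),x\rangle=0$. Monotonicity then reads $\langle U(x),x'\rangle+\langle U(x'),x\rangle\le0$. Replacing $x$ by $-x$ gives equality, so $U$ is linear.

*Step 4: the contradiction.* Let $J$ rotate every block counterclockwise by a right angle, and let $a^j$ be a unit vector supported in block $j$. Then

$$-\langle Ua^j,Ja^j\rangle\le H(a^j,-Ja^j)\le6-\ln2.$$

For $x=N^{-1/2}\sum_j\pm a^j$, we have $\langle Ux,Jx\rangle\le H(x,Jx)=6+\ln(3/N)$. Averaging over the signs gives

$$\frac1N\sum_j\langle Ua^j,Ja^j\rangle\le6+\ln(3/N).$$

Together these inequalities imply $\ln(2N/3)\le12$, which is false. □

## 4 A Steepest Descent-like Method

The method uses a normalization $c$, a parameter $\Lambda$ and a stopping tolerance $\varepsilon_0$. It has two versions.

- **Version I.** Problem (1) is consistent. Given $0<\varepsilon\le LR^2$, take $c(w):=\|w\|$, $\Lambda:=2LR/\varepsilon$ and $\varepsilon_0:=\varepsilon$.
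- **Version II.** $K=D\circ F$ with $D$ consistent. Take $c(w):=1$, $\Lambda:=\max\{L_DM,1/R\}$ and $\varepsilon_0:=0$.

In both versions $\kappa:=\Lambda R\ge1$. For a nonstationary $x\in X$, put

$$Q(x):=LR^2/g(x)\ge1,$$

and note that $g(x)/R\le\|w\|\le M$ for all $w\in W(x)$.

Whenever $0\notin W(x)$, define the *margin* of a direction $d$ by

$$\mu(x,d):=\min_{w\in W(x)}\frac{-\langle w,d\rangle}{c(w)}.$$

It is concave and positively homogeneous in $d$, and it is positive iff $\phi(x,d)<0$. In Version II it equals $-\phi(x,d)$. In Version I the gradients are normalized, as in the central descent direction of [21].

Given the starting point $x^0\in X$, let

$$q(x,p):=\Lambda^2\Big(\|p-x^0\|^2-\tfrac12\|p-x\|^2\Big),\qquad u(x):=\max_{p\in X}\ \mu(x,p-x)\,e^{-q(x,p)}.$$

At stationary points we set $u(x):=0$. For nonstationary $x$, the maximizer is the solution of the auxiliary problem

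$$\min\{q(x,p)-\ln\mu(x,p-x):\ p\in X,\ \mu(x,p-x)>0\}. \tag{$P_x$}$$

This problem is strongly convex, because $q(x,\cdot)$ has Hessian $\Lambda^2I$.

**Algorithm N**

*Initialization:* Choose $x^0\in X$.

*Iterative step:* If $g(x^k)\le\varepsilon_0$, stop. Otherwise, let $p^k$ solve $(P_{x^k})$ and put

$$v^k:=\frac{p^k-x^k}{1+\Lambda^2\|p^k-x^k\|^2}.$$

Let $\gamma_k$ be the largest $\gamma\in\{1,\tfrac12,\tfrac14,\dots\}$ such that

$$x^k+\gamma v^k\ \text{ dominates }\ x^k\qquad\text{and}\qquad u(x^k+\gamma v^k)\le e^{-\gamma/4}u(x^k). \tag{6}$$

Set $x^{k+1}:=x^k+\gamma_kv^k$.

**Remark 4.1** *All trial points are feasible. Like the auxiliary problem of [1], $(P_x)$ uses the Jacobian and the cone at $x$ only. If $W(x)=\operatorname{conv}\{w_1,\dots,w_r\}$, it amounts to minimizing $q(x,p)-\ln s$ over $p\in X$ and $s>0$, subject to the linear constraints $\langle w_i,p-x\rangle+s\,c(w_i)\le0$.*

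We first show that the margin grows slowly along a line.

**Proposition 4.1** *Let $x\in X$ with $g(x)>\varepsilon_0$. If $\|x'-x\|+\|h\|\le R/(2Q(x))$ and $\phi(x',h)<0$, then, in both versions,*

$$0<\mu(x',h)\le(1+\Lambda\|h\|)\,\mu(x'-h,h).$$

*Proof* Let $\mathcal B:=B(x,R/(2Q(x)))\subset X_R$. By (2), $\|w\|\ge g(x)/(2R)$ for all $z\in\mathcal B$ and $w\in W(z)$. So $\mu(z,\cdot)$ is defined for $z\in\mathcal B$.

In Version II, $x'$ dominates $x'-h$ by (3), and the claim follows from (5).

In Version I, put $Z(z):=\{w/\|w\|:w\in W(z)\}$. The map $w\mapsto w/\|w\|$ is $1/r$-Lipschitz on $\{\|w\|\ge r\}$. Hence $Z$ is Lipschitz on $\mathcal B$ with constant $2LR/g(x)\le\Lambda$. The support function of $Z(z)$ is $-\mu(z,\cdot)$, and $B(x',\|h\|)\subset\mathcal B$. In view of (4), Lemma 3.1 applies with $y=x'-h$. □

The next result is the main estimate. It also shows that Algorithm N is well defined.

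**Proposition 4.2** *In both versions, if $g(x^k)>\varepsilon_0$, then (6) holds for all $0<\gamma\le1/(256\,Q(x^k)^2)$.*

*Proof* Write $x=x^k$, $p=p^k$, $d=p-x$, $\mu=\mu(x,d)$ and $Q=Q(x)$. Put

$$a:=\Lambda\|d\|,\qquad t:=\frac{\gamma}{1+a^2},\qquad x^+:=x+td=x^k+\gamma v^k.$$

*Step 1: the multipliers.* Let $\zeta:=\nabla_pq(x,p)=\Lambda^2(p+x-2x^0)$, so that $\|\zeta\|\le2\Lambda^2R$. A supergradient of $\mu(x,\cdot)$ at $d$ is a convex combination of vectors $-w_i/c(w_i)$ with $w_i\in W(x)$, and its inner product with $d$ equals $\mu$. Hence the optimality condition of $(P_x)$ gives finitely many $w_i\in W(x)$ and $\tau_i\ge0$ such that, with $\xi:=-\sum_i\tau_iw_i$,

$$\sum_i\tau_ic(w_i)=\frac1\mu,\qquad\langle\xi,d\rangle=1,\qquad\langle\xi,p'-p\rangle\le\langle\zeta,p'-p\rangle\quad\text{for all }p'\in X. \tag{7}$$

Let $\tau:=\sum_i\tau_i$, and let $\hat p$ attain the maximum that defines $g(x)$. Then

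$$\tau g(x)\le\langle\xi,\hat p-x\rangle\le1+\langle\zeta,\hat p-p\rangle\le1+2\kappa^2\le3\kappa^2.$$

Equivalently,

$$\tau L\le3\Lambda^2Q. \tag{8}$$

*Step 2: domination.* Let $c_-$ and $c_+$ be the minimum and the maximum of $c$ on $W(x)$. In Version I, $c_-/c_+\ge g(x)/(MR)\ge1/Q$. In Version II the ratio is $1$. By (7) and (8),

$$-\phi(x,d)\ge c_-\mu\ge\frac{c_-}{\tau c_+}\ge\frac{L}{3\Lambda^2Q^2}.$$

On the other hand, (2) gives

$$\phi(x^+,d)-\phi(x,d)\le Lt\|d\|^2\le\frac{L\gamma}{\Lambda^2}\le\frac{L}{256\Lambda^2Q^2}.$$

So $\phi(x^+,d)<0$, and $x^+$ dominates $x$ by (3).

*Step 3: comparison of the margins.* If $x^+$ is stationary, then $u(x^+)=0$ and the proof is complete. Otherwise, let $p'$ solve $(P_{x^+})$ and put $b:=\Lambda\|p'-p\|$. We prolong the segment from $p'$ to $x^+$ to a point $z$ close to $x$:

$$e:=\frac{p'-x^+}{1-t}=d+\frac{p'-p}{1-t},\qquad z:=x^+-te=x-\frac{t}{1-t}(p'-p).$$

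Since $t\le1/2$, we have $\Lambda\|e\|\le a+2b$ and $\|x^+-x\|+\|te\|\le3tR\le R/(2Q)$. Proposition 4.1, with $x'=x^+$ and $h=te$, yields

$$0<\mu(x^+,p'-x^+)\le(1+\Lambda t\|e\|)(1-t)\,\mu(z,e). \tag{9}$$

Choose $w_i'\in W(z)$ with $\|w_i'-w_i\|\le L\|z-x\|$. From $c(w_i')\mu(z,e)\le-\langle w_i',e\rangle$, we obtain

$$c(w_i)\,\mu(z,e)\le-\langle w_i,e\rangle+2L\|z-x\|\|e\|.$$

In Version I we have used here that $\mu(z,e)\le\|e\|$. Multiply by $(1-t)\tau_i$ and sum over $i$. By (7) and (8),

$$\frac{(1-t)\mu(z,e)}{\mu}\le1-t+\langle\zeta,p'-p\rangle+6Qtb(a+2b).$$

Combining this with (9) and the inequality $\ln s\le s-1$, we get

$$\ln\frac{\mu(x^+,p'-x^+)}{\mu}\le t(a+2b)-t+\langle\zeta,p'-p\rangle+6Qtb(a+2b). \tag{10}$$

*Step 4: the decrease of $u$.* Expanding the quadratic $q$, we find

$$
\begin{aligned}
q(x^+,p')-q(x,p)&=\langle\zeta,p'-p\rangle+\frac{b^2}2+\Lambda^2t\langle d,p'-x\rangle-\frac{t^2a^2}2\\
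&\ge\langle\zeta,p'-p\rangle+\frac{b^2}2+ta^2-tab-\frac{t^2a^2}2 .
\end{aligned}
$$

Subtracting this from (10), and using $Q\ge1$, gives

$$\ln\frac{u(x^+)}{u(x)}\le-t(1-a+a^2)+\frac{t^2a^2}2+t(2+7Qa)\,b-\Big(\frac12-12Qt\Big)b^2.$$

Since $12Qt\le1/4$, the last two terms add up to at most $t^2(2+7Qa)^2\le53Q^2t^2(1+a^2)$. Also $1-a+a^2\ge(1+a^2)/2$. Therefore

$$\ln\frac{u(x^+)}{u(x)}\le-t(1+a^2)\Big(\frac12-54Q^2t\Big)\le-\frac\gamma4.\qquad\square$$

## 5 Convergence of the Method

Let $\{x^k\}$ be generated by Algorithm N. By construction, $x^{k+1}$ dominates $x^k$, and by consistency it is also preferred to $x^k$. Proposition 4.2 gives $\gamma_k\ge1/(512\,Q(x^k)^2)$. So, at every iteration at which the algorithm does not stop,

$$u(x^{k+1})\le u(x^k)\exp\left(-\frac{g(x^k)^2}{2^{11}L^2R^4}\right). \tag{11}$$

We begin with cones that depend on the decision variable.

**Theorem 5.1** *Assume (H1)–(H3), and let Problem (1) be consistent. For $0<\varepsilon\le LR^2$, Version I stops at an $\varepsilon$-minimal point after at most*

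$$1+5\cdot2^{11}\left(\frac{LR^2}{\varepsilon}\right)^4$$

*iterations. As $\varepsilon\to0$, every accumulation point of the outputs is weakly nondominated.*

*Proof* Put $Q:=LR^2/\varepsilon\ge1$, so that $\kappa=2Q$. Since $q(x^0,\cdot)\ge0$ and $\mu(x^0,d)\le\|d\|$, we have $u(x^0)\le R$.

Suppose that the algorithm does not stop at $x^0,\dots,x^k$. Use the maximizer in the definition of $g(x^k)$ as a candidate in the definition of $u(x^k)$. As $q\le\kappa^2$ on $X\times X$ and $M\le LR$, this gives

$$u(x^k)\ge\frac{\varepsilon}{M}e^{-\kappa^2}\ge\frac RQe^{-4Q^2}.$$

By (11), $k/(2^{11}Q^2)\le4Q^2+\ln Q\le5Q^2$, which proves the bound. The output satisfies $g\le\varepsilon$, so it is $\varepsilon$-minimal by Proposition 2.1. The last assertion follows from the continuity of $g$ and Theorem 3.1(i). □

For an order on the image space, the parameters do not depend on the accuracy, and the estimate applies to nondominance itself.

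**Theorem 5.2** *Assume (H1)–(H3), and let $K=D\circ F$, where $D$ is a consistent order on the image space. Put $\kappa=\max\{1,L_DMR\}$. Then Version II has the following properties.*

*(i) Either it stops at a weakly nondominated point, or $g(x^k)\to0$ and all accumulation points of $\{x^k\}$ are weakly nondominated.*

*(ii) For every $\varepsilon>0$, it generates an $\varepsilon$-nondominated point $x^k$ with*

$$k\le1+2^{14}\kappa^4\left(\frac{LR^2}{\varepsilon}\right)^2.$$

*Proof* Since $-\kappa^2/2\le q\le\kappa^2$ on $X\times X$ and $\mu=-\phi$,

$$e^{-\kappa^2}g(x)\le u(x)\le e^{\kappa^2/2}g(x)\qquad\text{for all }x\in X. \tag{12}$$

(i) Suppose that the sequence is infinite. If the decreasing sequence $\{u(x^k)\}$ had a positive limit, then $g(x^k)$ would be bounded away from zero by (12), contradicting (11). So $u(x^k)\to0$, and $g(x^k)\to0$ by (12). Theorem 3.1(i) now gives the conclusion, in this case and in the case of finite termination.

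(ii) Let $\eta:=\varepsilon/(2\kappa)$. If $g(x)\le\eta$ and $x'\in X$ dominates $x$, then (5) gives

$$-\rho(x',F(x')-F(x))\le(1+\kappa)\eta\le\varepsilon.$$

Hence every $x\in X$ with $g(x)\le\eta$ is $\varepsilon$-nondominated.

Suppose that $g(x^j)>\eta$ for $j=0,\dots,k$, and put $s_j:=\ln(u(x^j)/\eta)-\kappa^2/2$. By (12), $s_j>-3\kappa^2/2$ and $g(x^j)\ge\eta\max\{1,e^{s_j}\}$. Then (11) implies, for $j<k$,

$$\frac{\eta^2}{2^{11}L^2R^4}\le(s_j-s_{j+1})\min\{1,e^{-2s_j}\}\le\int_{s_{j+1}}^{s_j}\min\{1,e^{-2s}\}\,ds.$$

These integrals add up to at most $3\kappa^2/2+1/2\le2\kappa^2$. Therefore

$$k\le2^{12}\kappa^2\left(\frac{LR^2}{\eta}\right)^2=2^{14}\kappa^4\left(\frac{LR^2}{\varepsilon}\right)^2.\qquad\square$$

No descent method can have this property for a larger class of orders on the image space.

**Corollary 5.1** *For an order $D$ on the image space, the following statements are equivalent.*

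*(i) $D$ is consistent.*

*(ii) For every problem with $K=D\circ F$ satisfying (H1)–(H3), every $x^0\in X$ and every $\varepsilon>0$, there is a finite sequence $x^0,\dots,x^k$ in $X$ in which each point is preferred to its predecessor and $x^k$ is $\varepsilon$-nondominated.*

*Proof* Theorem 5.2 shows that (i) implies (ii). If (i) fails, take $h\in-\operatorname{int}D(y+h)$ with $h\notin-\operatorname{int}D(y)$. Let $F$ be the identity, $X=[y,y+h]$ and $x^0=y$. No feasible point is preferred to $x^0$, so the sequence cannot leave it. But $y+h$ dominates $x^0$, so $x^0$ is not $\varepsilon$-nondominated for small $\varepsilon$. □

**Remark 5.1** *The line search at $x^k$ solves at most $10+2\log_2Q(x^k)$ auxiliary problems. So the number of convex problems solved exceeds the iteration bounds by at most a logarithmic factor.*

**Remark 5.2** *The proof of Proposition 4.2 uses only points within distance $M/L$ of $X$ and, in Version II, values of $D$ within distance $M^2/L$ of $F(X)$. After enlarging $L$, and for small $\varepsilon$, it is therefore enough that the hypotheses hold on neighborhoods of $X$ and $F(X)$.*

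**Remark 5.3** *The unconstrained problem of [1] is covered under a coercivity condition. Let $X$ be a ball centered at $x^0$, and suppose that $F(x)-F(x^0)\in K(x)$ on its boundary. At a boundary point, (3) gives $\phi(x,x^0-x)\le0$. If $\phi(x,d)<0$, then $x^0-x+sd$ is a feasible descent direction for small $s>0$. Hence the stationary points of (1) are stationary in $\mathbb R^n$, and for a consistent problem they are weakly nondominated in $\mathbb R^n$.*

## 6 Concluding Remarks

For smooth K-convex problems, descent does not need a common cone or a utility function. It is enough that domination imply preference. The function $u$, which depends on the starting point, then guides a chain of improvements towards the solution set, even when other chains cycle.

Some condition linking the cones at different points is unavoidable for bounds of this kind. Take $F(x)=(x,0)$, and let $K^*(x)$ be generated by a small ball around $(x-T(x),1)$, where $T:X\to X$ is an arbitrary Lipschitz map. The stationary points are then approximate fixed points of $T$, and for that problem the exponent of $1/\varepsilon$ grows with the dimension [22].

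Three questions are left open. We have not shown that the exponents $2$ and $4$ are optimal. We have not proved that the whole sequence converges. Finally, Theorem 3.1(ii) provides a solution which is at least as good as $x^0$ in a direct comparison, whereas Algorithm N links its output to $x^0$ only through a chain of dominations. It would be useful to compute such a solution with a dimension-free bound.
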